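# STEP SIZES ALONE LET THE RANDOMLY STARTED LIU-STOREY AND STEEPEST DESCENT METHODS ESCAPE SADDLE POINTS IN POLYNOMIALLY MANY ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be bounded below on $R^n$ with Lipschitz gradient and Hessian, and let bounds on the Lipschitz constants and the initial gap be known. We give a randomized step size rule, satisfying the nonmonotone Armijo condition, for the original LS (Liu-Storey) conjugate gradient method. From a uniformly random point of a ball, the method reaches an $\epsilon$-second-order stationary point with high probability, in a number of iterations polynomial in $n$, $1/\epsilon$ and these bounds. The same holds for steepest descent. No noise is added to the iterates, no curvature direction is computed, and no nondegeneracy is assumed. Near stationary points the rule alternates long steps with very short ones that suppress the conjugacy term. In contrast, a rule with a fixed bound on its step sizes can need a number of iterations exponential in $n$.

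**AMS Subject Classification:** 90C30, 90C26, 65K05

**Key Words:** unconstrained optimization, Liu-Storey conjugate gradient, nonmonotone Armijo-type line search, saddle points, iteration complexity

## 1. Introduction

We study the problem
$$\min f(x),\qquad x\in R^n, \tag{1}$$
where $f$ is smooth and possibly nonconvex. Let $g$ be its gradient and $G$ its Hessian, and write $f_k=f(x^k)$, $g_k=g(x^k)$. The LS method [14] is
$$x^{k+1}=x^k+\alpha_kd^k, \tag{2}$$
$$d^0=-g_0,\qquad d^k=-g_k+\beta_kd^{k-1},\qquad \beta_k=-\frac{g_k^T(g_k-g_{k-1})}{g_{k-1}^Td^{k-1}}, \tag{3}$$
with $\beta_k=0$ if the denominator vanishes. Its only freedom is the step size $\alpha_k$.

Grippo and Lucidi [9] and Shi and Shen [19] showed that a suitable line search makes the unmodified Polak-Ribière-Polyak method converge. Luo and Zhu [16] did the same for LS. They combined a cap on the step size with the nonmonotone Armijo condition of [8],
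$$\max_{0\le j\le\min(k,M)}f_{k-j}-f_{k+1}\ \ge\ \mu\alpha_k|g_k^Td^k|, \tag{4}$$
and proved that $\|g_k\|\to0$.

A small gradient does not distinguish a minimizer from a saddle point. If $G$ is $\rho$-Lipschitz, we call $x$ an *$\epsilon$-second-order point* when
$$\|g(x)\|\le\epsilon,\qquad \lambda_{\min}(G(x))\ge-\sqrt{\rho\epsilon}.$$
Can the choice of step sizes alone lead to such a point efficiently?

To our knowledge this has been open even for steepest descent. From a random start, that method almost surely does not converge to a strict saddle, with small constant steps [13] or with a modified Armijo search [17]. These results give no rate, and Du et al. [4] showed that small constant steps can take exponentially long. The known polynomial bounds add random vectors to the iterates [6], [11] or use curvature information [18]. Step sizes alone were recently shown to give the complexity $\epsilon^{-7/4}$ for finding a small gradient, by He and Jiang [10] and, in near-optimal form, by Liu, Zeng and Zhang [15].

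We give a positive answer. Suppose that $f$ is bounded below, $g$ is $L$-Lipschitz, $G$ is $\rho$-Lipschitz, and $x^0$ is uniform in a ball on which $f-\inf f\le\Delta$. Our rule uses these constants, the radius of the ball, and one random scalar per two iterations. For $\rho\epsilon\le L^2$, it reaches an $\epsilon$-second-order point with high probability within
$$\tilde O\Big(n^{13}\Big(1+\frac{\rho^2\Delta}{L^3}\Big)\Big(\frac{L^2}{\rho\epsilon}\Big)^{13/4}\Big) \tag{5}$$
iterations, each using one gradient. Here $\tilde O$ hides logarithms. We also prove that the line search of [16] can need exponentially many iterations.

The idea is as follows. While short steps wait near one saddle, they contract the directions needed to leave later saddles. A cycle of $q$ Chebyshev steps contracts each direction by at most a polynomial factor, but expands a direction of sufficiently negative curvature exponentially in $q$. For large $q$ the cycle therefore expands volume near a saddle. We bound how often it can fold space, and conclude that the slow starting points have small volume.

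Stable orderings of Chebyshev steps go back to [12]; see also [1]. They are applied to nonconvex functions in [15], and Lemma 3.2 is in that spirit. Random steps that act equally on all curvatures appear in [2]. Estimating volume by an unstable Jacobian is classical in hyperbolic dynamics [3].

The result separates polynomial from exponential complexity and is not meant as a practical recipe. Perturbed methods [11] have much better bounds than (5). Near stationary points our rule makes LS follow steepest descent, using the automatic restart after a short step (cf. [7]). Unlike [16], we do not require every direction to be a descent direction. Arithmetic is exact throughout.

Section 2 describes the rule and Section 3 proves global convergence. Section 4 proves the main theorem and extends it to allow ordinary LS steps away from stationary points. Section 5 contains the lower bounds.

## 2. Nonmonotone Armijo-Type Step Size Rule

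**Assumption H1.** The function $f$ is twice differentiable on $R^n$ and bounded below. Its gradient is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz.

**Assumption H2.** The point $x^0$ is uniformly distributed in a closed ball $\mathcal B(\bar x,\sigma)$, $\sigma>0$, on which $f-\inf f\le\Delta$.

Replacing $f(x)$ by $\frac{\rho^2}{64L^3}f(4Lx/\rho)$ only rescales the iterates and step sizes in (2)-(3), and changes $\epsilon$ to $\rho\epsilon/(16L^2)$. In Sections 2-4 we therefore assume
$$L=\tfrac14,\qquad\rho=1,\qquad\Delta\ge1,\qquad0<\epsilon<1.$$
Note that $\|g(x)\|^2\le\Delta/2$ whenever $f(x)\le f(x^0)$.

For $\psi\in(0,\pi)$, define lists of positive numbers by
$$\mathcal S_0(\psi)=\big(1/\sin^2(\psi/2)\big),\qquad \mathcal S_{j+1}(\psi)=\mathcal S_j(\pi-\psi/2)\ \text{followed by}\ \mathcal S_j(\psi/2).$$
For $q=2^J$, let $a_1,\dots,a_{q-1}$ be the concatenation of $\mathcal S_0(\pi/2),\dots,\mathcal S_{J-1}(\pi/2)$. In particular $a_1=2$.

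Given a failure probability $p\in(0,1)$, put
$$\omega=\frac1{100q^4},\quad\eta=\frac{\omega}{q^2},\quad B=\Big\lceil\frac{72\Delta}{\eta^2}\Big\rceil,\quad N=qB,\quad s=\frac{p\,\omega\min(1,\sigma)}{16nN}, \tag{6}$$
where $q$ is the least power of two such that
$$q\ge48\,n\,\epsilon^{-1/4}\log(1/s). \tag{7}$$
Then
$$q=O\Big(n\epsilon^{-1/4}\log\frac{2n\Delta}{\epsilon p\min(1,\sigma)}\Big),\qquad N=O(\Delta q^{13}).$$
Finally, fix $\zeta$ with $0\le\zeta\le sq^{-2N-2}/(4\Delta)$. This bound is exponentially small, but its logarithm has polynomial size.

**Algorithm.**

*Step 0.* Draw $x^0$ and set $d^0=-g_0$, $k:=0$, $i:=1$.

*Step 1 (long step).* Draw $\xi$ uniformly from $[0,1]$, independently of the past. Apply (2)-(3) with $\alpha_k=(1-\omega\xi)a_i$.

*Step 2 (short step).* Apply (2)-(3) with $\alpha_{k+1}=\zeta|g_{k+1}^Td^{k+1}|/\|d^{k+1}\|^2$, or with $\alpha_{k+1}=0$ if $d^{k+1}=0$. Set $k:=k+2$.

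*Step 3.* If $i=q-1$ or $\|g_k\|>\eta$, set $i:=1$. Otherwise set $i:=i+1$. Go to Step 1.

The short step has the form of the trial step in [16]. For $\zeta=0$ the Algorithm is exactly steepest descent.

The iterations between two consecutive assignments $i:=1$ form a *sweep*. Its *length* is its number of long steps, and it is *complete* if its length is $q-1$. Write
$$P_{i,\ell}(\lambda)=\prod_{i<m\le\ell}(1-a_m\lambda),\qquad P_\ell=P_{0,\ell},\qquad T_\ell=\sum_{i\le\ell}a_i,\qquad T=T_{q-1},$$
and let $\|\cdot\|_\infty$ be the maximum norm on $[0,1]$.

**Lemma 2.1.** *Let $\lambda=\sin^2(\phi/2)$, $1\le j\le J$ and $1\le\ell<q$.*

*(a) We have*
$$P_{2^j-1}(\lambda)=\prod_{m=0}^{j-1}\cos2^m\phi=\frac{\sin2^j\phi}{2^j\sin\phi},\qquad T_{2^j-1}=\tfrac23(4^j-1).$$
*In particular, the numbers $1/a_i$ are a permutation of $\sin^2\frac{t\pi}{2q}$, $1\le t<q$, and $1<a_i\le q^2$.*

*(b) If $2^j-1\le\ell$, then $|P_\ell|\le|P_{2^j-1}|\le1$ on $[0,1]$.*

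*(c) $\sum_{i=1}^\ell a_i\|P_{i,\ell}\|_\infty\le q^3/3$.*

*(d) For $0<\lambda\le\frac14$,*
$$\frac{1-P_\ell(\lambda)^2}{\lambda}\ge\max\Big\{3,\ \tfrac14\min(T_\ell,2/\lambda)\Big\}.$$

*Proof.* By induction, the product of $1-a\lambda$ over $a\in\mathcal S_j(\psi)$ is
$$R_{j,\psi}(\lambda)=\frac{\cos2^j\phi-\cos\psi}{1-\cos\psi}.$$
Taking $\psi=\pi/2$ gives (a), where $T_{2^j-1}=-P_{2^j-1}'(0)$.

We have $\|R_{j,\psi}\|_\infty=\max(1,\cot^2(\psi/2))$, which equals $1$ for $\psi\ge\pi/2$. Since $\pi-\psi/2\ge\pi/2$, induction shows that the product over any proper prefix of $\mathcal S_j(\psi)$ has norm at most $1$. This gives (b).

Let $\Lambda_j(\psi)$ be the maximum over $\ell$ of the sum in (c), formed for the list $\mathcal S_j(\psi)$. Then
$$\Lambda_{j+1}(\psi)\le\cot^2(\psi/4)\,\Lambda_j(\pi-\psi/2)+\Lambda_j(\psi/2).$$
Since $\sin(\psi/2)\le2\sin(\psi/4)$, induction gives $\Lambda_j(\psi)\le8^j/\sin^2(\psi/2)$. Every prefix product of $\mathcal S_j(\pi/2)$ has norm at most $1$. So the sum in (c) is at most $\sum_{j=0}^{J-1}2\cdot8^j\le q^3/3$.

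For (d), the bound $|P_\ell|\le1-2\lambda$ gives the term $3$, and settles the case $\ell=1$. Otherwise choose $m=2^j$ with $m\le\ell<2m$, and take $0<\phi\le\pi/3$. By (a) and (b), $1-P_\ell^2\ge\sin^2(2^t\phi)$ for all $0\le t<j$. If $m\phi/2\ge\pi/3$, one of these angles lies in $[\pi/3,2\pi/3]$, so $1-P_\ell^2\ge3/4$. If not, then
$$1-P_\ell^2\ge\sin^2(m\phi/2)\ge\tfrac23m^2\lambda\ge\tfrac14T_\ell\lambda.\qquad\square$$

## 3. Global Convergence of the Algorithm

Assumptions H1 and H2 are in force in this section and the next.

**Lemma 3.1.** *Let iteration $k$ be a long step with index $i$. Then $\|d^k+g_k\|\le\frac\zeta4\|g_k\|$ and $\|g_{k+1}\|\le\frac32a_i\|g_k\|$. Both $x^{k+1}$ and $x^{k+2}$ lie within $2\zeta a_i\|g_k\|$ of $x^k-\alpha_kg_k$, and hence within $2\omega a_i\|g_k\|$ of $x^k-a_ig_k$.*

*Proof.* The first claim is trivial if $k=0$ or $g_{k-1}^Td^{k-1}=0$. Otherwise
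$$\|\beta_kd^{k-1}\|\le\frac{\|g_k\|\cdot\frac14\alpha_{k-1}\|d^{k-1}\|^2}{|g_{k-1}^Td^{k-1}|}=\frac\zeta4\|g_k\|.$$
The second claim follows from $L=\frac14$ and $a_i>1$. The last follows because the short step has length at most $\zeta\|g_{k+1}\|$, and $2\zeta\le\omega$. $\square$

**Lemma 3.2.** *Let $1\le\ell<q$, and let $z_0,\dots,z_\ell$ satisfy*
$$z_i=z_{i-1}-a_i\big(g(z_{i-1})+w_i\big),\qquad\|w_i\|\le2\omega\|g(z_{i-1})\|,$$
*with $\|g(z_i)\|\le\eta$ for $1\le i<\ell$. Then*
$$f(z_0)-f(z_\ell)\ge\frac1{18}\max_{1\le i\le\ell}a_i\|g(z_{i-1})\|^2. \tag{8}$$
*If $\ell\ge2$, then also $\|z_i-z_0\|\le\omega$ for all $i$.*

*Proof.* For $\ell=1$, the Lipschitz continuity of $g$ gives a decrease of at least $\|g(z_0)\|^2$. Let $\ell\ge2$, and put
$$b=g(z_0),\qquad H=G(z_0),\qquad u_i=z_i-z_0,\qquad D=\max_i\|u_i\|.$$
From $\|b\|\le\eta+\frac12(1+2\omega)\|b\|$ we get $\|b\|\le2.1\eta$. Hence
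$$D\le(1+2\omega)(T+2.2)\eta\le q^2\eta=\omega.$$
Also $D\ge\|u_1\|\ge2(1-2\omega)\|b\|$, so $\|g(z_i)\|\le\|b\|+D/4\le D$. Therefore
$$u_i=u_{i-1}-a_i(b+Hu_{i-1}+e_i),\qquad\|e_i\|\le\tfrac12D^2+2\omega D\le3\omega D.$$
Put $Q(u)=b^Tu+\frac12u^THu$ and $\theta=q^3\omega D=D/(100q)$. Superscripts $+$ and $-$ denote projections on the spectral subspaces of $H$ for positive and for nonpositive eigenvalues.

*The nonpositive part.* Let $\delta_i=u_i^--u_{i-1}^-$ and $W=\sum_i\|\delta_i\|^2/a_i$. By concavity,
$$Q(u_i^-)-Q(u_{i-1}^-)\le-\frac{\|\delta_i\|^2}{a_i}-e_i^T\delta_i\le-\frac{\|\delta_i\|^2}{2a_i}+\frac{a_i}2\|e_i\|^2.$$
Summation, the bound $9T\le q^6$ and the Cauchy-Schwarz inequality give
$$Q(u_\ell^-)\le-\tfrac12W+\tfrac12\theta^2,\qquad\|u_i^-\|^2\le TW,\qquad\|\delta_i\|^2\le a_iW. \tag{9}$$

*The positive part.* On this subspace define
$$v_i=-H^{-1}(I-P_i(H))b^+,\qquad V=(b^+)^TH^{-1}(I-P_\ell(H)^2)b^+.$$
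Then $u_i^+-v_i=-\sum_{m\le i}a_mP_{m,i}(H)e_m^+$, which has norm at most $\theta$ by Lemma 2.1(c). By Lemma 2.1(b), both $|1-P_i(\lambda)|/\lambda$ and $a_i|P_{i-1}(\lambda)|=|P_i(\lambda)-P_{i-1}(\lambda)|/\lambda$ are at most $\min(T_\ell,2/\lambda)$. So Lemma 2.1(d) yields
$$\|b^+\|^2\le V/3,\qquad\|v_i\|^2\le4TV,\qquad\|v_i-v_{i-1}\|^2\le4a_iV. \tag{10}$$
Since $Q(v_\ell)=-V/2$ and $b^++Hv_\ell=P_\ell(H)b^+$,
$$Q(u_\ell^+)\le-\tfrac12V+\theta\sqrt{V/3}+\tfrac18\theta^2\le-\tfrac14V+\tfrac12\theta^2.$$

*Combination.* Let $U=W+4V$. By (9) and (10), $D\le\sqrt{TU}+\theta$. Hence $D\le q\sqrt U$ and $\theta\le\sqrt U/100$. The Taylor remainder is at most $D^3/6\le\omega D^2/6\le\theta^2$, so
$$f(z_0)-f(z_\ell)\ge U/16-2\theta^2\ge U/17.$$
Again by (9) and (10),
$$(1-2\omega)a_i\|g(z_{i-1})\|\le\|u_i-u_{i-1}\|\le\sqrt{a_iU}+2\theta\le1.02\sqrt{a_iU}.$$
Thus $a_i\|g(z_{i-1})\|^2\le1.05\,U$, and (8) follows. $\square$

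**Theorem 3.1.** *Assume H1 and H2. For every outcome of the random choices:*

*(a) every step satisfies (4) with $\mu=1/20$ and $M=2q$, and $f_k\le f_0$ for all $k$;*

*(b) $\lim_{k\to\infty}\|g_k\|=0$;*

*(c) at most $18\Delta/\eta^2$ sweeps are incomplete or start at a point with $\|g\|>\eta$.*

*Proof.* Consider a long step $k$ with index $i$, in a sweep starting at $z_0$. By Lemma 3.1, Lemma 3.2 applies with $\ell=i$ and with either $x^{k+1}$ or $x^{k+2}$ as the last point. So
$$\max(f_{k+1},f_{k+2})\le f(z_0)-a_i\|g_k\|^2/18.$$
Moreover,
$$\alpha_k|g_k^Td^k|\le(1+\zeta)a_i\|g_k\|^2,\qquad\alpha_{k+1}|g_{k+1}^Td^{k+1}|\le\zeta\|g_{k+1}\|^2\le a_i\|g_k\|^2.$$
This proves (a).

The decreases over all sweeps add up to at most $\Delta$, so (8) and Lemma 3.1 give (b).

By (8), at most $9\Delta/\eta^2$ sweeps start with $\|g\|>\eta$. Each incomplete sweep is followed by one of them, which proves (c). $\square$

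## 4. Escape from Saddle Points

Fix $1\le\ell<q$ and numbers $\tau_i\in[(1-\omega)a_i,a_i]$. Put
$$F_i(y)=y-\tau_ig(y),\qquad\Psi=F_\ell\circ\dots\circ F_1,\qquad y_i=F_i(y_{i-1}).$$
We call $y_0$ *regular* for $\Psi$ if both of the following hold.

- For each $i$, all eigenvalues of $I-\tau_iG(y_{i-1})$ have modulus at least $s$.
- Either $\ell=1$, or $\|y_i-y_0\|\le2\omega$ for all $i$.

A regular point is *unstable* if $\ell=q-1$ and $\lambda_{\min}(G(y_0))\le-\sqrt\epsilon/2$.

**Lemma 4.1.** *At a regular point, $|\det\Psi'|\ge s^{2n}$. At an unstable point, $|\det\Psi'|\ge s^{2n}\exp(q\epsilon^{1/4}/2)$.*

*Proof.* With the eigenvalues in increasing order,
$$|\det\Psi'(y_0)|=\prod_{m=1}^n\pi_m,\qquad\pi_m=\prod_{i=1}^\ell\big|1-\tau_i\lambda_m(G(y_{i-1}))\big|.$$
Fix $m$ and put $\lambda=\lambda_m(G(y_0))$. By Weyl's inequality, the $i$-th factor of $\pi_m$ is $|1-a_i\lambda^{(i)}|$ for some $\lambda^{(i)}$ with $|\lambda^{(i)}-\lambda|\le3\omega$. If $|\lambda-1/a_i|\ge1/(2q^2)$, this factor is at least $(1-6\omega q^2)|1-a_i\lambda|$. Note that $(1-6\omega q^2)^q\ge\frac12$.

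The points $c_t=\sin^2\frac{(2t-1)\pi}{4q}$, $1\le t\le q$, interlace the roots $1/a_i$. The identity $\sin^2u-\sin^2v=\sin(u-v)\sin(u+v)$ shows that each $c_t$ is at distance at least $1/(2q^2)$ from every root. Lemma 2.1(a) gives $|P_{q-1}(c_t)|\ge1/q$, and Lemma 2.1(c) gives $\|P_{\ell,q-1}\|_\infty\le q^3$. Hence
$$|P_\ell(c_t)|\ge q^{-4}.$$

If $\lambda\le c_1$, then $\pi_m\ge\frac12P_\ell(\lambda)\ge\frac12P_\ell(c_1)\ge s^2$.

Otherwise $\lambda$ lies in an interval $[c_t,c_{t+1}]$, which contains exactly one root $1/a_{i_0}$. Let $\tilde P$ be $P_\ell$ with the factor $i_0$ removed, if it is present. The function $\log|\tilde P|$ is concave on this interval, and $|\tilde P|\ge q^{-6}$ at its ends. So $|\tilde P(\lambda)|\ge q^{-6}$. The factor $i_0$ of $\pi_m$ is at least $s$ by regularity. Thus $\pi_m\ge\frac12sq^{-6}\ge s^2$.

At an unstable point, take $m=1$ and write $\lambda=-\sinh^2(\phi/2)$ with $\phi>0$. Since $\sqrt\epsilon/2\le|\lambda|\le\frac14$, we have $\phi\ge\epsilon^{1/4}$. The polynomial identity in Lemma 2.1(a) gives
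$$\pi_1\ge\tfrac12\prod_{j=0}^{J-1}\cosh2^j\phi\ge\tfrac14e^{q\phi/2}\ge s^2\exp(q\epsilon^{1/4}/2).\qquad\square$$

Long steps make $\Psi$ non-injective. The next lemma bounds its multiplicity, using the fact that each eigenvalue can resonate with only one step of a sweep.

**Lemma 4.2.** *Every $y\in R^n$ has at most $s^{-n}$ regular preimages under $\Psi$.*

*Proof.* If $\ell=1$, then $\Psi$ is injective, because $\tau_1L\le\frac12$. Let $\ell\ge2$. Every regular trajectory ending at $y$ lies in $\mathcal B(y,4\omega)$.

Let $H=G(y)$. Let $\Pi_i$ be its spectral projection for the eigenvalues within $8\omega$ of $1/\tau_i$, and let $n_i$ be the rank of $\Pi_i$. Distinct roots $1/a_i$ differ by at least $q^{-2}>20\omega$, and $|1/\tau_i-1/a_i|\le2\omega$. Hence $\sum_in_i\le n$.

Take distinct $x,x'\in\mathcal B(y,4\omega)$ with $F_i(x)=F_i(x')$, such that the eigenvalues of $I-\tau_iG(x)$ have modulus at least $s$. Put $h=x-x'$, and let $\bar G$ be the mean of $G$ on the segment $[x,x']$. Then $h=\tau_i\bar Gh$, which has two consequences.

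First, $\|(H-\tau_i^{-1}I)h\|\le4\omega\|h\|$. So $\|(I-\Pi_i)h\|\le\|h\|/2$ and $\|\Pi_ih\|\ge\|h\|/2$. Second,
$$s\|h\|\le\|(I-\tau_iG(x))h\|=\tau_i\|(\bar G-G(x))h\|\le q^2\|h\|^2/2.$$
Together these give $\|\Pi_ih\|\ge s/q^2$.

Thus the projections of all such preimages of one point are $s/q^2$-separated, and lie in an $n_i$-dimensional ball of radius $4\omega$. Their number is at most $(1+8\omega q^2/s)^{n_i}\le s^{-n_i}$. Multiplying over $i$ proves the lemma. $\square$

**Theorem 4.1.** *Assume H1 and H2. With probability at least $1-p$, at least half of the first $B$ sweeps of the Algorithm start at $\epsilon$-second-order points. These sweeps take at most*
$$2N=O\Big(\Delta\,n^{13}\epsilon^{-13/4}\log^{13}\frac{2n\Delta}{\epsilon p\min(1,\sigma)}\Big)$$
*iterations. In the original units this is the bound (5).*

*Proof.* All indices below refer to the first $B$ sweeps, which contain at most $N$ long steps.

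*Comparison with gradient steps.* Define $y^0=x^0$ and $y^{j+1}=y^j-\alpha_{2j}g(y^j)$. By Lemma 3.1 and $\|g_{2j}\|\le\Delta$, the errors $E_j=\|x^{2j}-y^j\|$ satisfy $E_{j+1}\le\frac12q^2E_j+2\zeta q^2\Delta$. Hence
$$E_j\le4\zeta\Delta q^{2j}\le s/q^2. \tag{11}$$

*Resonance is unlikely.* At a long step $k$, each eigenvalue $\lambda$ of $G(x^k)$ is determined before $\xi$ is drawn. The inequality
$$|1-(1-\omega\xi)a_i\lambda|<2s \tag{12}$$
requires $a_i\lambda\ge\frac12$, and so has probability at most $8s/\omega$. The probability that (12) ever occurs is at most $8nNs/\omega\le p/2$.

*Consequences of failure.* Suppose that (12) never occurs and that the conclusion of the theorem fails. By Theorem 3.1(c), at most $B/4$ sweeps are incomplete or start with $\|g\|>\eta$. Since $\eta\le\epsilon$, at least $B/4$ sweeps are complete and start with $\lambda_{\min}(G)<-\sqrt\epsilon$. By (11) and Lemma 3.2, the sequence $(y^j)$ then has three properties:

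1. Every sweep starts at a regular point.
2. At least $B/4$ sweeps start at unstable points.
3. The last point lies in $\mathcal B(\bar x,\sigma+2\Delta B)$.

Property 3 holds because each sweep moves the point by at most $2\Delta$.

*The volume estimate.* Fix all the numbers $\xi$, which are independent of $x^0$. Fix also one of the at most $q^B$ possible lists of sweep lengths. These data determine all long step sizes. The last point of $(y^j)$ is then $\Phi(y^0)$ for a fixed $C^1$ map $\Phi$, a composition of $B$ maps of the type $\Psi$.

Let $A$ be the closed set of $y^0\in\mathcal B(\bar x,\sigma)$ for which properties 1-3 hold with these step sizes. The area formula [5] states that
$$\int_A|\det\Phi'(x)|\,dx=\int_{R^n}\#\big(A\cap\Phi^{-1}(y)\big)\,dy.$$
Apply Lemma 4.1 on the left and Lemma 4.2 on the right. Since $1+2\Delta B/\sigma\le s^{-2}$, we obtain
$$\begin{aligned}
s^{2nB}\exp(Bq\epsilon^{1/4}/8)\operatorname{vol}A&\le s^{-nB}\operatorname{vol}\mathcal B(\bar x,\sigma+2\Delta B)\\
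&\le s^{-2nB}\operatorname{vol}\mathcal B(\bar x,\sigma).
\end{aligned}$$
By (7), the exponential is at least $s^{-6nB}$. Therefore
$$\operatorname{Prob}(x^0\in A)\le s^{2nB}. \tag{13}$$
Sum over the lists of lengths and average over the numbers $\xi$. Failure without resonance has probability at most $q^Bs^{2nB}\le s\le p/2$. $\square$

The conjugacy term need not be suppressed where the gradient is large. Fix an integer $K\ge2$. Call iteration $k$ of (2)-(3) an *ordinary step* if
$$\|g_k\|>\eta,\qquad g_k^Td^k\le-\|g_k\|^2/K,\qquad\|d^k\|\le K\|g_k\|,$$
and $\alpha_k=(1-\omega\xi)t$ satisfies (4) with $M=0$ and $\mu=1/20$. Here $\xi$ is a fresh uniform number in $[0,1]$, and $t\in\{1/K,2/K,\dots,K\}$ may be selected by any line search. A *run* is a sequence of ordinary steps followed by one short step. The *extended Algorithm* may insert one run, of any length, before each sweep.

**Theorem 4.2.** *Assume H1 and H2, and let $C_0$ be a sufficiently large absolute constant. Keep $\omega$ and $\eta$ as in (6), and take*
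$$B=\Big\lceil\frac{C_0nK^2\Delta}{\eta^2}\Big\rceil,\quad N=qB,\quad s=\frac{p\,\omega\min(1,\sigma)}{16nK^2N},\quad0\le\zeta\le s^{C_0N},$$
*with $q$ chosen by (7). Then Theorem 3.1(a),(b) and Theorem 4.1 hold for the extended Algorithm, with $2N=\tilde O(K^2\Delta n^{14}\epsilon^{-13/4})$.*

*Proof.* Below, $C_1,\dots,C_4$ are absolute constants independent of $C_0$.

*Decrease.* An ordinary step lowers $f$ by at least $\eta^2/(40K^2)$. For the short step that closes a run, both the change in $f$ and the right side of (4) are at most $\zeta\Delta\le\eta^2/(160K^2)$. So there are at most $N_0=80K^2\Delta/\eta^2$ ordinary steps. Theorem 3.1 remains true with $N_0$ added to the count in (c), which is still at most $B/4$.

*Comparison sequence.* Define it as before, omitting all short steps. Within a run, use (2)-(3) with the actual step sizes and with initial direction $-g$. Let
$$\Omega=\{(x,d):\ \|g(x)\|\le1/s,\ \|d\|\le1/s,\ -g(x)^Td\ge s\}.$$
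For fixed $\alpha\le K$, one LS step maps $(x,d)$ to the next pair by two evaluations of $g$ and a fixed number of arithmetic operations. The only denominator is $g(x)^Td$. By H1, within distance $s^{C_1}$ of a point of $\Omega$ this map is $C^1$, and its derivative is bounded by $s^{-C_1}$ and is $s^{-C_1}$-Lipschitz. We take $C_1\ge3$.

At ordinary steps the actual pairs $(x^k,d^k)$ satisfy the inequalities of $\Omega$ with a factor $2$ to spare. Each omitted short step, and each omitted conjugacy term after it, causes an error of at most $\zeta/s$. Each later step multiplies errors by at most $s^{-C_1}$. For large $C_0$, induction shows that all errors stay below $s^{C_1}$. So the bound $s/q^2$ in (11) still holds, and the comparison pairs at ordinary steps lie in $\Omega$.

*Jacobian of a run.* Let $X_m(y)$ and $D_m(y)$ be the point and direction after $m$ ordinary steps from $(y,-g(y))$, with the step sizes held fixed. If $X_m'$ is invertible, then
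$$\det X_{m+1}'=\det X_m'\cdot\prod_\lambda(1-\alpha\lambda),$$
where $\lambda$ ranges over the complex eigenvalues of $-D_m'(X_m')^{-1}$. These are determined before $\xi$ is drawn. Apply the estimate for (12) to $\operatorname{Re}\lambda$ and to each of the $K^2$ values of $t$. With probability at least $1-p/2$, (12) never occurs and every run of $m$ ordinary steps has $|\det X_m'|\ge s^{nm}$.

*Multiplicity of a run.* Call $y$ regular for a run if this determinant bound holds and its $m$ steps are taken from pairs in $\Omega$. By the chain rule, on $\mathcal B(y,s^{C_2m})$ the derivative $X_m'$ is bounded by $s^{-C_2m}$ and is $s^{-C_2m}$-Lipschitz. The least singular value of $X_m'(y)$ is therefore at least $s^{(1+C_2)nm}$, and $X_m$ is injective on $\mathcal B(y,s^{C_3nm})$. All regular preimages of a point lie within $mK/s$ of it. Their number is thus at most $(1+2mKs^{-1-C_3nm})^n$.

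*Volume estimate.* Repeat the argument for (13), now fixing also the positions of the runs and all values of $t$, and requiring every run to start at a regular point. There are at most $(q+K^2)^{2B}\le s^{-B}$ such lists. The last point lies in $\mathcal B(\bar x,\sigma s^{-3})$, whose volume is at most $s^{-nB}\operatorname{vol}\mathcal B(\bar x,\sigma)$. The Jacobians and multiplicities of the runs multiply (13) by at most $s^{-C_4n^2N_0}$. If $C_0\ge160C_4$, the total probability is at most
$$s^{2nB-B-C_4n^2N_0}\le s^{nB/2}\le p/2.\qquad\square$$

## 5. Lower Bounds for Bounded Step Sizes

We now show that long steps are needed. The mechanism is that of [4], with a simpler function and an argument that covers the LS directions.

**Theorem 5.1.** *(a) For every $\bar\alpha>0$ there are $L,\rho,\epsilon>0$, independent of $n$, and functions $f:R^n\to R$ satisfying H1 with $\sup|f|=O(n)$, such that the following holds. From any $x^0\in[-\frac12,\frac12]^n$ and with any step sizes in $[0,\bar\alpha]$, the LS method needs at least $(5/3)^n$ iterations to reach an $\epsilon$-second-order point.*

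*(b) For steepest descent and $\bar\alpha\ge1$, the same statement holds with constants independent also of $\bar\alpha$, and with the bound $(1+1/\bar\alpha)^{n-1}/(2\bar\alpha)$.*

*Proof.* Choose even, nonnegative, compactly supported $C^\infty$ functions $h$ and $\chi$. Require that $h(t)=t^2$ for $|t|\le2$, that $\chi=1$ on $[-1,1]$, that $\chi(t)=0$ for $|t|\ge2$, and that $\chi$ is nonincreasing on $[0,\infty)$. For $0<\nu\le1$ put
$$F_\nu(x)=\frac12\sum_{i=1}^nc_i(x)h(x_i),\qquad c_1=-1,\quad c_i(x)=(1+\nu)\chi(x_{i-1})-1\quad(i\ge2).$$
Each coordinate occurs in at most two terms. So for an absolute constant $C\ge1$, the gradient and Hessian are $C$-Lipschitz and $|F_\nu|\le Cn$. For $|x_i|\le2$,
$$\partial_iF_\nu(x)=c_i(x)x_i+\tfrac{1+\nu}2\chi'(x_i)h(x_{i+1}). \tag{14}$$
The last term is absent if $i=n$ or $|x_i|\le1$.

Suppose $|x_n|\le1$, and let $i$ be the first index with $|x_i|<2$. Then $c_i(x)=-1$. If $|x_i|\ge1$, then (14) gives $|\partial_iF_\nu|\ge1$, because $x_i\chi'(x_i)\le0$. If $|x_i|<1$, then $\partial_i^2F_\nu=-1$. So $x$ is not an $\epsilon$-second-order point of $\theta F_\nu$ when $\rho=\theta C$ and $\epsilon=\theta/(2C)$.

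Running either method on $f=\theta F_\nu$ is the same as running it on $F_\nu$ with steps $t_k=\theta\alpha_k$. From now on $g_k$ and $d^k$ refer to $F_\nu$. Let $k_i$ be the first $k$ with $|x_i^k|>1$. We shall find $a,b>0$ such that, for $k<k_i$,
$$|x_i^{k+1}|\le e^{bt_k}|x_i^k|,\qquad\text{and}\qquad|x_i^{k+1}|\le e^{-at_k}|x_i^k|\ \text{ if also } i\ge2,\ k<k_{i-1}. \tag{15}$$
Put $\Theta_i=\sum_{k<k_i}t_k$. If $k_n<\infty$, then (15) gives $k_1<\dots<k_n$, $b\Theta_1\ge\log2$ and $b(\Theta_i-\Theta_{i-1})\ge a\Theta_{i-1}$. Hence
$$k_n\sup_kt_k\ \ge\ \Theta_n\ \ge\ \frac{\log2}b\Big(1+\frac ab\Big)^{n-1}. \tag{16}$$

For (b), take $\theta=1$ and $\nu=1/\bar\alpha$. Then (14) gives (15) with $a=\nu$ and $b=1$, and (16) is the claim.

For (a), take $\nu=1$ and $\theta=1/(50C\bar\alpha)$. We may assume $g_0\ne0$. Suppose that $g_k\ne0$ and $\|d^k+g_k\|\le\frac12\|g_k\|$. Then $-g_k^Td^k\ge\frac12\|g_k\|^2$ and $\|g_{k+1}-g_k\|\le0.03\|g_k\|$. It follows that
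$$|\beta_{k+1}|\le0.06\,\|g_{k+1}\|/\|g_k\|\le0.1,\qquad\|d^{k+1}+g_{k+1}\|\le0.09\|g_{k+1}\|.$$
By induction these bounds hold for all $k$.

A second induction gives $|d_i^k+c_i(x^k)x_i^k|\le0.2|x_i^k|$ for $k<k_i$. Indeed, this inequality implies $|d_i^k|\le1.2|x_i^k|$ and $|x_i^{k+1}|\ge0.97|x_i^k|$, so that $|\beta_{k+1}d_i^k|\le0.2|x_i^{k+1}|$.

Thus (15) holds with $a=0.8$ and $b=1.2$. Since $t_k\le1/50$, (16) gives $k_n\ge25(5/3)^{n-1}$. $\square$

The line search of [16], with its parameters $c$ and $L_0$, enforces $g_k^Td^k\le-c\|g_k\|^2$ and
$$\alpha_k\le\frac{1-c}{L_0}\cdot\frac{|g_k^Td^k|}{\|d^k\|^2}\le\frac{1-c}{cL_0}.$$
So Theorem 5.1(a) applies to it, and to every backtracking rule with a fixed first trial step. On the same functions, started in $\mathcal B(0,\frac12)$, the Algorithm needs $\tilde O(n^{14})$ iterations with high probability.

By part (b), for fixed $L$, $\rho$ and $\epsilon$ as given there, any polynomial guarantee for steepest descent with nonnegative steps requires step sizes of order at least $n/\log n$. The Algorithm uses step sizes up to $\tilde O(n^2)$. The best exponent here, and the best exponents in (5), remain open.
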